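# A Short Proof of the $\mathcal O(1/k)$ Rate of Adaptive Proximal Average Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Liu, Huang, Jiang and Ma (2017) showed that their APA-APG method minimizes the sum of a smooth convex function and several nonsmooth convex functions at the rate $\mathcal O(1/k)$. We give an elementary proof of this theorem. It applies the subgradient inequality to each nonsmooth term at its own proximal point. After averaging, the cross terms vanish and the rest telescopes, so no estimate for the proximal average function is needed. One lemma covers both variants of the method and every admissible choice of parameters. The constants are explicit, and the same lemma shows that the nonsmooth terms need not be globally Lipschitz.

## Introduction

We consider, on a finite-dimensional inner product space $\mathbb X$, the problem

$$F^*:=\min_{x\in\mathbb X}F(x),\qquad F(x)=f(x)+\sum_{i=1}^N\alpha_i g_i(x),\tag{1}$$

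and fix a minimizer $x^*$. The weights $\alpha_i\ge0$ sum to one, $f$ is convex with an $L_f$-Lipschitz gradient, and each $g_i:\mathbb X\to\mathbb R$ is convex and $M_i$-Lipschitz. These are the hypotheses of (Shen et al. 2017), where the last one is stated in the equivalent form that $\operatorname{dom}g_i^*$ is bounded (Borwein and Vanderwerff 2010, Proposition 4.4.6).

In applications such as overlapping group Lasso and graph-guided fused Lasso, each $g_i$ has a cheap proximal mapping but their sum does not. Accelerated gradient methods (Nesterov 1983; Beck and Teboulle 2009) are then expensive to apply directly. One remedy is smoothing (Nesterov 2005). Another, due to Yu (2013), is to average the individual proximal mappings, with a fixed stepsize of the order of the target accuracy. The APA-APG method of Shen et al. lets the stepsize decrease instead, and their Theorem 1 states that both of its variants satisfy $F(x^{k+1})-F^*\le\mathcal O(1/k)$.

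Their analysis has seven lemmas and is detailed for the first variant. It derives a dual formula for the proximal average, obtains a strengthened convexity inequality from Danskin's theorem, compares proximal averages with different parameters, and sums a series of error terms. The analyses of adaptive smoothing in (Tran-Dinh 2015; Boţ and Böhm 2019) also rest on a strengthened convexity inequality and a comparison between parameters. Zhou and Pan (2022) study acceleration with approximate proximal mappings through approximate duality gaps.

The work closest to ours concerns accelerated quadratic penalty methods. When $f=0$ and the offset $a$ defined below is $1$, the first variant of APA-APG is Algorithm 1 of (Tran-Dinh 2017) applied to a consensus reformulation of (1). Our potential function reduces to his in that case, so its form is not new. Li, Fang, and Lin (2017) telescope a rescaled constraint residual, which plays the role of our vectors $d_i^k$. Both papers treat general linear constraints, linearize the penalty, and obtain their final bounds through a Lagrange multiplier.

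Our contribution is a direct proof of the full theorem of Shen et al. that needs neither their lemmas nor a penalty framework. The observation behind it is that the deviations of the proximal points from their mean average to zero. The usual FISTA combination of convexity inequalities (Beck and Teboulle 2009) therefore splits into two expressions, each bounded by a difference of squares. The only analytic tools are the subgradient inequality and the descent lemma.

The next section recalls the proximal average, solely to identify the iteration. The section after it writes the two variants as one algorithm. We then prove the rate and conclude.

Throughout, $\operatorname{Prox}_h^\gamma(x):=\arg\min_y\{h(y)+\frac1{2\gamma}\|y-x\|^2\}$, and $1/L_f=+\infty$ if $L_f=0$. For vectors $s_1,\dots,s_N$ we write $\bar s=\sum_i\alpha_is_i$, and we set

$$\sigma^2:=\sup\Big\{\sum_i\alpha_i\|s_i-\bar s\|^2:\ x\in\mathbb X,\ s_i\in\partial g_i(x)\Big\}\le\sum_i\alpha_iM_i^2 .$$

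## Proximal Average Function and Its Proximal Mapping

**Definition 1** (Bauschke et al. 2008). *For $\gamma>0$, the proximal average of $g_1,\dots,g_N$ is*

$$g_\gamma(x):=\inf\Big\{\sum_i\alpha_i\Big(g_i(y_i)+\frac{\|y_i\|^2}{2\gamma}\Big)-\frac{\|x\|^2}{2\gamma}:\ \sum_i\alpha_iy_i=x\Big\}.$$

**Proposition 1** (Bauschke et al. 2008, Theorem 6.7). *For every $G\in\mathbb X$, we have $\operatorname{Prox}^\gamma_{g_\gamma}(G)=\sum_i\alpha_i\operatorname{Prox}^\gamma_{g_i}(G)$.*

*Proof.* Expanding the squares shows that $g_\gamma(x)+\frac1{2\gamma}\|x-G\|^2$ is the infimum of $\sum_i\alpha_i\big(g_i(y_i)+\frac1{2\gamma}\|y_i-G\|^2\big)$ over tuples with mean $x$. Over all tuples, this sum is smallest at $y_i=P_i:=\operatorname{Prox}^\gamma_{g_i}(G)$. By strong convexity, a tuple with mean $x$ exceeds that minimum by at least $\frac1{2\gamma}\sum_i\alpha_i\|y_i-P_i\|^2\ge\frac1{2\gamma}\|x-\bar P\|^2$. Hence $x=\bar P$ is the unique minimizer. ∎

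The function $g_\gamma$ plays no part in the analysis below.

## Adaptive Proximal Average Method in Split Form

By Proposition 1, the two algorithms of Shen et al. can be written as follows, with the individual proximal points given names.

---

**Algorithm 1** APA-APG1 and APA-APG2

Choose $a>0$, $b>0$ and $x^0\in\mathbb X$, and set $\widetilde x^0=x^0$. For $k=0,1,\dots$, put

$$t_k=k+a,\qquad \gamma_{k+1}=\min\Big(\frac b{t_k},\frac1{L_f}\Big),\qquad \rho_k=\begin{cases}1&\text{(APA-APG1)},\\ 2-\gamma_{k+1}L_f&\text{(APA-APG2)},\end{cases}$$

and compute

$$\begin{aligned}
\widehat x^k&=(1-t_k^{-1})x^k+t_k^{-1}\widetilde x^k,\\
y_i^{k+1}&=\operatorname{Prox}_{g_i}^{\gamma_{k+1}}\big(\widehat x^k-\gamma_{k+1}\nabla f(\widehat x^k)\big),\qquad i=1,\dots,N,\\
x^{k+1}&=\textstyle\sum_i\alpha_iy_i^{k+1},\\
\widetilde x^{k+1}&=\widetilde x^k+\rho_kt_k(x^{k+1}-\widehat x^k).
\end{aligned}$$

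---

**Remark 1.** **(1)** In the notation of Shen et al., $\tau_k=1/t_k$, and $b$ is $a$ times their input parameter $\gamma_1$. Their initialization $\widehat x^0=x^0$ is equivalent to $\widetilde x^0=x^0$.

**(2)** Put $c_k:=t_k\gamma_{k+1}=\min(b,t_k/L_f)$. Since $t_k$ increases, and $\gamma_{k+1}$ is nonincreasing and at most $1/L_f$, both variants satisfy

$$0<c_k\le c_{k+1}\le b,\qquad 1\le\rho_k\le\rho_{k+1},\qquad \rho_k\le2-\gamma_{k+1}L_f.\tag{2}$$

## Iteration Complexity Analysis

Set $y_i^0:=x^0$. For $k\ge0$, define the scaled deviations and the scaled objective gap by

$$d_i^k:=(t_k-1)(x^k-y_i^k),\qquad E_k:=(t_k-1)\Big(f(x^k)+\sum_i\alpha_ig_i(y_i^k)-F^*\Big).$$

Because $x^k$ is the mean of the points $y_i^k$,

$$\sum_i\alpha_id_i^k=0.\tag{3}$$

**Lemma 1.** *Let*

$$V_k:=E_k+\frac{\|\widetilde x^k-x^*\|^2}{2c_k\rho_k}+\frac1{2c_k}\sum_i\alpha_i\|d_i^k\|^2 .$$

*Then $V_{k+1}\le V_k$ whenever $t_k\ge1$, and in particular for all $k\ge1$.*

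*Proof.* Write $t,\gamma,c,\rho$ for $t_k,\gamma_{k+1},c_k,\rho_k$, and note that $t_{k+1}-1=t$. With $p:=(\widehat x^k-x^{k+1})/\gamma$, the updates give

$$\widetilde x^{k+1}=\widetilde x^k-c\rho\,p,\qquad z:=tx^{k+1}-(t-1)x^k-x^*=\widetilde x^k-x^*-cp.\tag{4}$$

The descent lemma and the convexity of $f$, both applied at $\widehat x^k$, show that for every $w$,

$$f(x^{k+1})-f(w)\le\langle\nabla f(\widehat x^k),x^{k+1}-w\rangle+\tfrac12L_f\gamma^2\|p\|^2.$$

Take $w=x^k$ with weight $t-1\ge0$ and $w=x^*$ with weight $1$:

$$tf(x^{k+1})-(t-1)f(x^k)-f(x^*)\le\langle\nabla f(\widehat x^k),z\rangle+\tfrac12c\gamma L_f\|p\|^2.\tag{5}$$

The optimality condition of the $i$-th proximal step is

$$\frac{\widehat x^k-y_i^{k+1}}\gamma-\nabla f(\widehat x^k)=p-\nabla f(\widehat x^k)+\frac{d_i^{k+1}}c\ \in\ \partial g_i(y_i^{k+1}).$$

Test this subgradient against $y_i^k$ and $x^*$ with the same two weights. Since $ty_i^{k+1}-(t-1)y_i^k-x^*=z+d_i^k-d_i^{k+1}$, we get

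$$tg_i(y_i^{k+1})-(t-1)g_i(y_i^k)-g_i(x^*)\le\Big\langle p-\nabla f(\widehat x^k)+\frac{d_i^{k+1}}c,\ z+d_i^k-d_i^{k+1}\Big\rangle.\tag{6}$$

Average (6) with the weights $\alpha_i$ and add (5). The cross terms vanish by (3), and the gradient cancels:

$$E_{k+1}-E_k\le\langle p,z\rangle+\tfrac12c\gamma L_f\|p\|^2+\frac1c\sum_i\alpha_i\langle d_i^{k+1},d_i^k-d_i^{k+1}\rangle.$$

By (4) and $\rho\le2-\gamma L_f$, the first two terms on the right add up to at most

$$\langle p,\widetilde x^k-x^*\rangle-\frac{c\rho}2\|p\|^2=\frac{\|\widetilde x^k-x^*\|^2-\|\widetilde x^{k+1}-x^*\|^2}{2c\rho}.$$

In the last term, $\langle d_i^{k+1},d_i^k-d_i^{k+1}\rangle\le\frac12\big(\|d_i^k\|^2-\|d_i^{k+1}\|^2\big)$. Therefore

$$E_{k+1}+\frac{\|\widetilde x^{k+1}-x^*\|^2}{2c\rho}+\frac1{2c}\sum_i\alpha_i\|d_i^{k+1}\|^2\le V_k.$$

The left side is at least $V_{k+1}$, because $c\le c_{k+1}$ and $\rho\le\rho_{k+1}$. ∎

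One more subgradient inequality moves each $g_i$ from $y_i^k$ back to $x^k$ and gives the theorem.

**Theorem 1.** *For all $a,b>0$ and $x^0\in\mathbb X$, the iterates of APA-APG1 and of APA-APG2 satisfy*

$$F(x^{k+1})-F^*\le\frac{V_1+b\sigma^2/2}{k+a}\qquad(k\ge0).$$

*In particular, $F(x^{k+1})-F^*\le\mathcal O(1/k)$. If $a\ge1$, then moreover*

$$V_1\le V_0=(a-1)\big(F(x^0)-F^*\big)+\frac{\|x^0-x^*\|^2}{2c_0\rho_0}.$$

*Proof.* Let $k\ge1$ and choose $s_i\in\partial g_i(x^k)$, so that $g_i(x^k)\le g_i(y_i^k)+\langle s_i,x^k-y_i^k\rangle$. By (3) and Young's inequality,

$$(t_k-1)\big(F(x^k)-F^*\big)\le E_k+\sum_i\alpha_i\langle s_i-\bar s,d_i^k\rangle\le V_k+\frac{c_k}2\sum_i\alpha_i\|s_i-\bar s\|^2.\tag{7}$$

By Lemma 1 and (2), the right side is at most $V_1+b\sigma^2/2$. Replacing $k$ by $k+1$ gives the bound. If $a\ge1$, Lemma 1 also applies at $k=0$, where $d_i^0=0$. ∎

**Remark 2.** **(1)** For $a=1$ and $b\le1/L_f$, both variants satisfy

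$$F(x^k)-F^*\le\frac1{2k}\Big(\frac{\|x^0-x^*\|^2}b+b\sigma^2\Big)\qquad(k\ge1).$$

**(2)** Since $\partial g_i(x)\subseteq\operatorname{dom}g_i^*$, the constant $\sigma$ is at most the quantity $\operatorname{Diam}(\mathcal C^{1/2}\mathcal Q)$ in (Shen et al. 2017, Lemma 7).

**(3)** The parameter identity in (Shen et al. 2017, Lemma 3) amounts to $c_k=c_{k-1}$, which holds only once the cap $1/L_f$ no longer reduces the stepsize. Lemma 1 needs only $c_{k-1}\le c_k$, so the capped iterations require no separate treatment.

The proof of the main theorem is now complete. Lemma 1 never used the constants $M_i$, and this yields a further statement.

**Corollary 1.** *Both variants retain the rate $\mathcal O(1/k)$ if the functions $g_i:\mathbb X\to\mathbb R$ are only assumed convex, provided (1) has a minimizer.*

*Proof.* The subgradients of a finite convex function on $\mathbb X$ are bounded on bounded sets (Rockafellar 1970, Theorem 24.7). By (7) and Lemma 1, it therefore suffices to show that $\{x^k\}$ is bounded.

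By the subdifferential sum rule, there are $s_i^*\in\partial g_i(x^*)$ with $\nabla f(x^*)+\sum_i\alpha_is_i^*=0$. The subgradient inequalities at $x^*$ give $E_k\ge-\sum_i\alpha_i\langle s_i^*,d_i^k\rangle$ for $k\ge1$. Young's inequality, Lemma 1 and $c_k\rho_k\le2b$ then imply

$$\frac{\|\widetilde x^k-x^*\|^2}{4b}\le V_1+\frac b2\sum_i\alpha_i\|s_i^*\|^2 .$$

So some ball contains $x^1$ and every $\widetilde x^k$. For $k\ge1$,

$$x^{k+1}=\Big(1-\frac1{t_k}\Big)x^k+\frac1{t_k}\Big(1-\frac1{\rho_k}\Big)\widetilde x^k+\frac1{t_k\rho_k}\widetilde x^{k+1}$$

is a convex combination. By induction, the ball contains $x^k$ for all $k\ge1$. ∎

## Conclusions

The $\mathcal O(1/k)$ rate of APA-APG follows from one telescoping inequality once each nonsmooth term is evaluated at its own proximal point. The two variants and the stepsize cap enter only through the elementary relations (2). The argument needs no duality and accumulates no error terms, and finiteness of the nonsmooth terms can replace their global Lipschitz continuity.

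## References

Bauschke, H. H.; Goebel, R.; Lucet, Y.; and Wang, X. 2008. The proximal average: basic theory. *SIAM Journal on Optimization* 19(2):766–785.

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2(1):183–202.

Borwein, J. M., and Vanderwerff, J. D. 2010. *Convex Functions: Constructions, Characterizations and Counterexamples*. Cambridge University Press.

Boţ, R. I., and Böhm, A. 2019. Variable smoothing for convex optimization problems using stochastic gradients. arXiv:1905.06553.

Li, H.; Fang, C.; and Lin, Z. 2017. Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization. arXiv:1711.10802.

Nesterov, Y. 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady* 27:372–376.

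Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Mathematical Programming* 103(1):127–152.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Shen, L.; Liu, W.; Huang, J.; Jiang, Y.-G.; and Ma, S. 2017. Adaptive proximal average approximation for composite convex minimization. In *Proceedings of the Thirty-First AAAI Conference on Artificial Intelligence*.

Tran-Dinh, Q. 2015. Adaptive smoothing algorithms for nonsmooth composite convex minimization. arXiv:1509.00106.

Tran-Dinh, Q. 2017. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367.

Yu, Y.-L. 2013. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems*, 458–466.

Zhou, Q., and Pan, S. J. 2022. On acceleration for convex composite minimization with noise-corrupted gradients and approximate proximal mapping. *Journal of Machine Learning Research* 23(223):1–59.
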